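# A Pigeonhole Proof of the Liu–Tjuawinata–Xing Bound on the List-Decodability of Insdel Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L\ge 2$ be an integer. Liu, Tjuawinata and Xing proved that a code of relative minimum Levenshtein distance $\delta$ is list-decodable from a fraction $\tau_I$ of insertions and a fraction $\tau_D<\delta$ of deletions, with list size $L$, whenever $\tau_I$ is below an explicit piecewise linear function $\rho^{(\delta,L)}(1-\tau_D)$. Their proof combines higher-order inclusion-exclusion identities. A later and shorter proof by Yang passes to constant-weight codes and applies a second-moment inequality.

We prove the theorem by one application of the pigeonhole principle and one union bound. Under the same hypotheses, the argument gives list size $\lfloor L/2\rfloor+1$ in place of $L$. This value is attained over every alphabet of size at least $\lfloor L/2\rfloor+2$. The argument does not reach the larger decoding radius obtained by Yang.

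## I. Introduction

A Johnson-type bound turns the minimum distance of a code into a guarantee on its list-decodability. Such bounds go back to Johnson [1]. They are usually proved by counting, at each position of the received word, the codewords of the list that agree with it, and then estimating the second moment of these counts.

For insertions and deletions, Liu, Tjuawinata and Xing [2] established a Johnson-type bound with a prescribed list size, which we call the LTX bound. The purpose of this paper is to show that it needs no moment estimate. It follows from the fact that disjoint subsets of a small set cannot all be large.

### A. Informal definition and brief literature review

The theory of codes against insertions and deletions (insdel codes) begins with Levenshtein [3]. A code of length $n$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable if no word can be produced from more than $L$ codewords by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions. The two radii are kept apart because the two kinds of error affect list decoding differently [4].

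### B. Previous Results

The first Johnson-type bound for insdel codes was proposed by Wachter-Zeh [5] and corrected by Hayashi and Yasunaga [6], who used double counting and the Cauchy–Schwarz inequality. The LTX bound [2, Theorem IV.1] improves on [6, Theorem 1] for some parameters.

In 2026, Yang [7] bounded the size of a list by the size of a binary constant-weight code and deduced a strengthening of the LTX bound [7, Corollary 1.8]. This is the work closest to ours, and it contains the simplest earlier proof of the LTX bound that we know.

### C. Our Main Contribution

We give a short, self-contained proof of the following statement.

**Theorem I.1** (Restatement of Theorem IV.1). *Let $\mathcal C$ be a code of length $n$ with minimum Levenshtein distance $2\delta n$, and let $L\ge2$ be an integer. If $0\le\tau_D<\delta$ and*
$$0\le \tau_I<\max_{r=1,\dots,L}\left\{\frac{2L-r+1}{L+1}(1-\tau_D)-\frac Lr(1-\delta)\right\},$$
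*then $\mathcal C$ is $(\tau_I,\tau_D,\lfloor L/2\rfloor+1)$-insdel-list-decodable. In particular, it is $(\tau_I,\tau_D,L)$-insdel-list-decodable.*

The last sentence is the LTX bound in full, for every length and every alphabet.

### D. Our Technique

Each codeword in a list regards some positions of the received word as inserted. Let $\varepsilon=\tau_I+\tau_D-\delta$ be the excess over the unique decoding radius. Two codewords share at most $\varepsilon n$ inserted positions. So when $\varepsilon$ is small, each codeword has many *private* positions, which it alone regards as inserted. Now set two codewords aside. The private positions of all the others lie in a common subsequence of these two, and the minimum distance forces that subsequence to be short. Hence there can be only a few other codewords.

Some ingredients are borrowed. The sets of inserted positions appear in the proof of [6, Lemma 1], together with a symmetric form of our Lemma II.1(b). Their complements, and Lemma II.1(a), are the starting point of [2] and [7]. The observation that sets with small pairwise intersections have private elements is familiar from the superimposed codes of Kautz and Singleton [8]. Our contribution is to pack the private positions into one common subsequence, and to show that the resulting inequality gives every linear piece of the LTX bound.

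### E. Comparison

All three proofs start by attaching a set of positions to each codeword in the list. They continue as follows.

- The proof in [2] expands unions of $v$-fold intersections by inclusion-exclusion. It finds the coefficients from a recursion for covers and a double induction, forms $L$ linear combinations, and bounds their alternating tails.
- The proof in [7] changes the received word to one of a canonical length and trims the sets to a common size. It then computes two binomial moments of the position multiplicities by double counting, and sums a quadratic inequality over all positions. This last step is the inequality of Dawson and Sankoff [9].
- Our proof picks a codeword with few private positions and applies one union bound to it. The index $r$ enters only in deciding how many codewords to look at.

Thus we need no normalization of the word or of the sets, no moment identities and no auxiliary polynomial inequality. The length of the received word appears in none of our estimates. Yang's argument does give a larger radius than ours, as discussed in Section V.

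### F. Organization

Section II gives the definitions and three one-line estimates. Section III illustrates the idea for list size $2$ and is not used later. Section IV proves the theorem. Section V compares the result with Yang's bound, and Section VI shows that the list size $\lfloor L/2\rfloor+1$ can occur.

## II. Preliminaries

Let $\Sigma_q$ be an alphabet of size $q$ and let $[N]=\{1,\dots,N\}$. For $\mathbf y\in\Sigma_q^N$ and $S\subseteq[N]$, we write $\mathbf y|_S$ for the subsequence of $\mathbf y$ on the positions in $S$.

**Definition 1.** The Levenshtein distance $d_L(\mathbf a,\mathbf b)$ is the least number of insertions and deletions that turn $\mathbf a$ into $\mathbf b$. The minimum Levenshtein distance of a code is the least distance between two distinct codewords.

Throughout, $\mathcal C\subseteq\Sigma_q^n$ has minimum Levenshtein distance $2\delta n$, so that $\delta\le1$. The radii $\tau_I$ and $\tau_D$ are non-negative real numbers, and
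$$\varepsilon\triangleq\tau_I+\tau_D-\delta .$$

**Definition 2.** The *list* of a word $\mathbf y$ consists of the codewords that can be turned into $\mathbf y$ by at most $\tau_In$ insertions and at most $\tau_Dn$ deletions. The code $\mathcal C$ is *$(\tau_I,\tau_D,L)$-insdel-list-decodable* if every list has at most $L$ elements.

Reversing the operations shows that this agrees with [2, Definition 3].

**Definition 3** ([2]). For an integer $L\ge2$ and $x\in[1-\delta,1]$, let
$$\rho^{(\delta,L)}(x)=\max_{r=1,\dots,L}\left\{\frac{2L-r+1}{L+1}\,x-\frac Lr(1-\delta)\right\}.$$

Suppose that $\mathbf c_0,\mathbf c_1,\dots$ are distinct codewords in the list of $\mathbf y\in\Sigma_q^N$. For each $i$, fix one way of turning $\mathbf c_i$ into $\mathbf y$ as in Definition 2. Let $E_i\subseteq[N]$ be the set of positions of $\mathbf y$ that hold inserted symbols, and let $Y_i=[N]\setminus E_i$. Then $\mathbf y|_{Y_i}$ is the subsequence of $\mathbf c_i$ formed by its undeleted symbols, and
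$$|E_i|\le\tau_In,\qquad |Y_i|\ge(1-\tau_D)n .$$

**Lemma II.1.** *For $i\ne j$,*
$$\text{(a) } |Y_i\cap Y_j|\le(1-\delta)n,\qquad \text{(b) } |E_i\cap Y_j|\ge(\delta-\tau_D)n,\qquad \text{(c) } |E_i\cap E_j|\le\varepsilon n .$$
*In particular, $\varepsilon\ge0$ if some list contains two codewords.*

*Proof.* (a) The word $\mathbf y|_{Y_i\cap Y_j}$ is a subsequence of both $\mathbf c_i$ and $\mathbf c_j$, so $2\delta n\le d_L(\mathbf c_i,\mathbf c_j)\le2(n-|Y_i\cap Y_j|)$.

(b) By (a), $|E_i\cap Y_j|=|Y_j|-|Y_i\cap Y_j|\ge(1-\tau_D)n-(1-\delta)n$.

(c) By (b), $|E_i\cap E_j|=|E_i|-|E_i\cap Y_j|\le\tau_In-(\delta-\tau_D)n$. ∎

## III. Insdel List-decodability with List Size 2

For three codewords, the argument reduces to a single inclusion.

**Lemma III.1.** *If $\tau_D<\delta$ and $\mathcal C$ is not $(\tau_I,\tau_D,2)$-insdel-list-decodable, then $\tau_I\ge\rho^{(\delta,2)}(1-\tau_D)$.*

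*Proof.* Take three distinct codewords in one list. Every position lies in $Y_1$ or in $E_1$, so
$$E_2\cap Y_0\subseteq(Y_0\cap Y_1)\cup(E_2\cap E_1).$$
Lemma II.1 gives $\delta-\tau_D\le(1-\delta)+\varepsilon$ and $\varepsilon\ge0$. Therefore
$$\rho^{(\delta,2)}(1-\tau_D)=\delta-\tau_D+\max\left\{0,\frac{\delta-\tau_D-2(1-\delta)}3\right\}\le\delta-\tau_D+\varepsilon=\tau_I. \qquad ∎$$

With more codewords, several sets compete for room inside $Y_0\cap Y_1$, and one of them receives only a small share.

## IV. Insdel List-decodability for General List Size

**Theorem IV.1.** *Let $\mathcal C\subseteq\Sigma_q^n$ have minimum Levenshtein distance $2\delta n$, and let $L\ge2$ be an integer. Let $\tau_I,\tau_D\ge0$ satisfy $\tau_D<\delta$ and $\tau_I<\rho^{(\delta,L)}(1-\tau_D)$. Then every list has at most $\lfloor L/2\rfloor+1$ elements. Since $\lfloor L/2\rfloor+1\le L$, the code $\mathcal C$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable.*

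We first carry out the pigeonhole step.

**Lemma IV.2.** *Let $k\ge1$ be an integer. If some list contains $k+2$ distinct codewords, then*
$$\delta-\tau_D\le\frac{1-\delta}{k}+k\varepsilon. \tag{1}$$

*Proof.* Let the codewords be $\mathbf c_0,\dots,\mathbf c_{k+1}$. Call a position *private to $i$* if $E_i$ is the only one of $E_0,\dots,E_{k+1}$ that contains it. The positions private to $2,\dots,k+1$ form $k$ disjoint subsets of $Y_0\cap Y_1$. By Lemma II.1(a), some $i\ge2$ therefore has at most $(1-\delta)n/k$ private positions.

A position of $E_i\cap Y_0$ that is not private to $i$ lies in one of the $k$ sets $E_i\cap E_j$ with $j\notin\{0,i\}$. By Lemma II.1(b) and (c),
$$(\delta-\tau_D)n\le|E_i\cap Y_0|\le\frac{(1-\delta)n}{k}+k\varepsilon n. \qquad ∎$$

It remains to choose $k$.

*Proof of Theorem IV.1.* Subtracting $\delta-\tau_D=(1-\tau_D)-(1-\delta)$ from both sides of $\tau_I<\rho^{(\delta,L)}(1-\tau_D)$ shows that, for some $r\in[L]$,
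$$\varepsilon<\frac{L-r}{L+1}\left(1-\tau_D-\frac{L+1}{r}(1-\delta)\right). \tag{2}$$
Suppose that some list contains $\lfloor L/2\rfloor+2$ distinct codewords. Then $\varepsilon\ge0$ by Lemma II.1, so (2) forces $r\le L-1$. The positive integer $k=\left\lceil\frac{r}{L+1-r}\right\rceil$ satisfies
$$1+\frac1k\le\frac{L+1}{r}\qquad\text{and}\qquad k<\frac{L+1}{L+1-r}\le\frac{L+1}{2}. \tag{3}$$
In particular $k\le\lfloor L/2\rfloor$, so Lemma IV.2 applies. Using (2) with the first part of (3), then (1), and then the second part of (3), we obtain
$$\varepsilon<\frac{L-r}{L+1}\left(\delta-\tau_D-\frac{1-\delta}{k}\right)\le\frac{L-r}{L+1}\,k\varepsilon\le\varepsilon,$$
a contradiction. ∎

## V. Comparison with Yang's Bound

The following result is quoted for comparison only.

**Theorem V.1** (Restatement of [7, Corollary 1.8]). *Let $L\ge2$ be an integer. If $\tau_D<\delta$ and*
$$\tau_I<\max_{r=1,\dots,L}\frac{L+1}{r+1}\left(\frac{2L-r+1}{L+1}(1-\tau_D)-\frac Lr(1-\delta)\right),$$
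*then $\mathcal C$ is $(\tau_I,\tau_D,L)$-insdel-list-decodable.*

This radius is at least $\rho^{(\delta,L)}(1-\tau_D)$, and we do not reprove it. For $\tau_D<\delta$, applying Theorem V.1 with list size $k+1$ and $r=k$ gives (1) with $(k+1)\varepsilon/2$ in place of $k\varepsilon$. So the list size $\lfloor L/2\rfloor+1$, although not stated in [2] or [7], can also be deduced from Yang's bound through our choice of $k$. Accordingly, we claim a simpler proof of the LTX bound, but no decodable parameters beyond those implied by [7].

## VI. Codes Attaining the List Size

We finish by showing that no smaller function of $L$ alone can replace the list size in Theorem IV.1. The example is a block version of the construction in [7, Theorem 5.1].

**Proposition VI.1.** *Let $L\ge2$ and $h\ge1$ be integers, let $m=\lfloor L/2\rfloor$, and let $q\ge m+2$. There is a $q$-ary code of length $mh$ that satisfies the hypotheses of Theorem IV.1 with $\tau_I=1/m$ and $\tau_D=0$, and that has a list of size $m+1$.*

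*Proof.* Let $\mathbf y$ consist of $m+1$ constant blocks of length $h$, with a different symbol in each block. Let $\mathcal C$ consist of the $m+1$ words of length $n=mh$ obtained by removing one block from $\mathbf y$. Each of them is turned into $\mathbf y$ by $h=\tau_In$ insertions, so all lie in the list of $\mathbf y$.

A longest common subsequence of two distinct codewords consists of the $m-1$ blocks that they share. Their distance is therefore $2h$, so $\delta=1/m>\tau_D$. Taking $r=L-1$ in Definition 3 and using $2m\le L$, we get
$$\rho^{(\delta,L)}(1)\ge\frac{L+2}{L+1}-\frac{L}{L-1}\left(1-\frac1m\right)=\frac1m+\frac{L+1-2m}{m(L^2-1)}>\tau_I. \qquad ∎$$
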